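# What Is a Moment Worth? The Sample Complexity of Policy Transfer with Moment Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The Moment Information-Based Estimator (Moment IBE) fits a target transition kernel by maximum likelihood while forcing some of its moments to agree with those of a known source kernel. Existing guarantees pass through total variation and do not show how much data such a constraint saves. We determine this for grid environments with bounded steps, Lipschitz rewards, and a source whose drift and nondegenerate noise covariance depend only on the action. The target may vary arbitrarily from state to state within the constraints. With effective horizon $H$, the minimax number of samples per state-action pair is, up to logarithms, $H^5/\varepsilon^2$ with no shared moment, $H^4/\varepsilon^2$ with a shared mean, and $H^3/\varepsilon^2$ with a shared mean and covariance. No fixed number of further moments improves the worst-case rate. The Moment IBE attains each rate once about $H$ samples per pair are available. Below that threshold, a robust policy that uses no target data is already optimal up to logarithms.

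## 1 Introduction

A policy for a Markov Decision Process (MDP) is often computed in one environment and deployed in another. Target data are usually scarce, but one may know something about how the two environments are related. A calibrated simulator, for example, may reproduce the average displacement and the spread caused by each action while getting the finer shape of the noise wrong.

The paper *Robust Policy Adaptation in Markov Decision Processes under Environmental Shift* (Anonymous, n.d.) encodes such knowledge as constraints on a maximum likelihood estimate. It computes a constrained Cramér–Rao bound (CRB) when the mean is known. It also bounds the loss of the learned policy by $H^2$ times a total variation error, where $H=1/(1-\gamma)$.

Moment constraints remove only a few degrees of freedom from each row of the kernel, so this analysis suggests that they save a constant factor. We ask: **how many target samples is the first moment worth, how many the second, and how many each later one?**

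For 1-Lipschitz rewards, the answer up to logarithms is as follows.

| Shared moments | Optimal gap without target data | Samples per pair for a smaller gap $\varepsilon$ |
|---|---|---|
| None | $H^2$ | $H^5/\varepsilon^2$ |
| Mean | $H^{3/2}$ | $H^4/\varepsilon^2$ |
| Mean and covariance | $H$ | $H^3/\varepsilon^2$ |
| All up to any fixed order $M\ge3$ | $H$ | $H^3/\varepsilon^2$ |

**Summary of Contributions:**

1. **We bound the range of optimal values allowed by the moment constraints.** With two moments its width is $H\operatorname{polylog}H$, even though feasible rows can have disjoint supports. Robust planning over the entire constraint set loses no more than this.

2. **We prove a law of total variance for the constrained CRB.** Summed along an optimal trajectory, the bound is at most of order $H^4$, $H^3$ and $H^2\operatorname{polylog}H$ for zero, one and two moments.

3. **We derive finite-sample guarantees for the Moment IBE.** Each of the first two moments saves a factor $H$ in samples.

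4. **We give matching lower bounds for all learners.** They also show that the gain stops at two moments, and that it can disappear if the source drift varies arbitrarily with the state.

Section 2 reviews earlier work and Section 3 sets up the problem. Sections 4 and 5 contain the upper and lower bounds. Appendix A lists notation, and all proofs are in Appendix B.

## 2 Related Work

**Transfer with Side Information.** The Moment IBE and the notions of training and evaluation error come from Anonymous (n.d.), which leaves finite-sample guarantees open. Awad et al. (2026) study the same family of estimators and add a constraint based on low-dimensional structure. The gain we find is in the horizon, and it occurs when each row has only a constant number of parameters.

**Generative-Model RL.** For rewards in $[0,1]$, the minimax number of samples per pair is $H^3/\varepsilon^2$ up to logarithms (Azar et al., 2013; Agarwal et al., 2020). Zurek & Chen (2026) determine it up to constants. To compare, take a grid of side of order $H$ and a reward in $[0,1]$ with Lipschitz constant of order $1/H$. Our rates become $H^3/\varepsilon^2$, $H^2/\varepsilon^2$ and $H/\varepsilon^2$. The classical barrier therefore holds on this class without moments and is broken with them.

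We borrow the total-variance method from Azar et al. (2013). Combining it with Hellinger bounds for maximum likelihood is also known (Wang et al., 2024).

**Moment Matching.** Braverman et al. (2020) and Zhang & Gurvich (2020) compare MDPs through their first two local moments. They use Taylor expansions and regularity estimates for an associated differential equation. In our setting, third differences of the value function can be as large as first differences, so we do not expand it.

**Robust RL and Nonlinear Limit Theorems.** We use rectangular robust dynamic programming (Iyengar, 2005). Moment-based uncertainty sets appear, for example, in Yang (2018). Theorem 2 is related to rates in Peng's central limit theorem. Krylov (2018) obtained $n^{-1/6}$, which corresponds to $H^{4/3}$ in our normalization, and Song (2026) obtains order $(1+\log n)/\sqrt n$. Those results concern centered sums and involve no learning. We need controlled drifts of order one and adversarial higher moments. The use of translated supersolutions follows Krylov, and our Gaussian comparison is a form of Lindeberg's replacement method.

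## 3 Preliminaries and Problem Formulation

**Grid MDP.** The state space is $\mathcal S=(\mathbb Z/K\mathbb Z)^d$, the action set $\mathcal A$ is finite, and $\gamma\in[1/2,1)$. Each transition adds an increment $\xi\in\mathcal B=\{-b,\dots,b\}^d$, where $1\le b<K/2$. We regard a row $\mathsf P^{s,a}$ as a distribution on $\mathcal B$ and write
$$\mathsf P^{s,a}V=\sum_\xi\mathsf P^{s,a}(\xi)V(s+\xi).$$
Functions on $\mathcal S$ are identified with periodic functions on $\mathbb Z^d$. The discounted value of a stationary policy is $V^\pi_{\mathsf P}$, and the optimal value is $V^*_{\mathsf P}$.

**Assumption 1.** (i) The reward satisfies $|r(s+z,a)-r(s,a)|\le|z|$ for all $s,z,a$. (ii) The source row $\mathsf P_{\rm s}^{s,a}$ has mean $m_a$ and covariance $\Sigma_a\succeq\sigma^2I$, where $\sigma>0$, and neither depends on $s$.

Condition (ii) covers systems of the form "next state = state + control + noise", with noise that may depend on the control. Assumption 1 is in force throughout. Constants $c,C>0$ depend only on $d,b,\sigma$ and may change from line to line.

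**Environment Shift.** The target *shares $M$ moments* with the source if, for all $s,a$ and all polynomials $q$ of total degree at most $M$,
$$\sum_\xi\mathsf P_{\rm t}^{s,a}(\xi)q(\xi)=\sum_\xi\mathsf P_{\rm s}^{s,a}(\xi)q(\xi).\tag{1}$$
This is the Moment IBE constraint with polynomial features and zero tolerance. For $M=0$, only the step bound is known.

**Problem Formulation.** The learner knows $r,\gamma,\mathsf P_{\rm s}$ and $M$, and receives $n$ independent samples from each target row. It returns a stationary, possibly randomized, policy $\pi$. Its *gap* is $\|V^*_{\mathsf P_{\rm t}}-V^\pi_{\mathsf P_{\rm t}}\|_\infty$. We seek the best gap that can be guaranteed under (1).

## 4 Main Approach: Transfer Through Shared Moments

### 4.1 Motivation

An estimate satisfying (1) integrates polynomials of degree at most $M$ exactly. Only the part of the value function that is not locally polynomial can contribute to its error.

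We split the value function into an envelope, determined by the constraints, and a remainder. The remainder may be rough, but it is small. The envelope is large, but near-optimal trajectories spend little time where it is far from affine. Both facts are quantified by
$$\Gamma_0=H^2,\qquad\Gamma_1=H^{3/2},\qquad\Gamma_M=H\log^{(d+5)/2}(2H)\quad(M\ge2).$$

### 4.2 The Information in Moment Constraints

#### 4.2.1 Estimation and feasible values

The Moment IBE $\hat{\mathsf P}_n^{s,a}$ is any maximizer of the likelihood among distributions on $\mathcal B$ that satisfy (1). We measure its error in Hellinger distance, $\mathrm{hel}(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. For $\delta\in(0,1)$, put $\iota=\log(2|\mathcal S||\mathcal A|/\delta)$.

**Lemma 1.** *With probability at least $1-\delta$, every row satisfies $\mathrm{hel}(\hat{\mathsf P}^{s,a}_n,\mathsf P_{\rm t}^{s,a})\le C\sqrt{\iota/n}$.*

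This standard estimate does not improve with $M$. The gain will come from how errors propagate.

Let $\mathcal U_a$ be the set of distributions on $\mathcal B$ whose moments up to order $\min(M,2)$ are those of the source under action $a$. Write $\mathsf P\in\mathcal U$ if $\mathsf P^{s,a}\in\mathcal U_a$ for all $s,a$. The source, the target and the Moment IBE all lie in $\mathcal U$. Define the two envelopes by
$$\overline V(s)=\max_a\Big\{r(s,a)+\gamma\max_{\nu\in\mathcal U_a}\mathbb E_{\xi\sim\nu}\overline V(s+\xi)\Big\},$$
$$\underline V(s)=\max_a\Big\{r(s,a)+\gamma\min_{\nu\in\mathcal U_a}\mathbb E_{\xi\sim\nu}\underline V(s+\xi)\Big\}.$$
Let $\pi_{\rm rob}$ attain the outer maximum in the second equation. It is computed by robust value iteration, with a linear program in $|\mathcal B|$ variables for each backup.

**Theorem 2.** *We have $\|\overline V-\underline V\|_\infty\le C\Gamma_M$. Consequently, $\pi_{\rm rob}$ has gap at most $C\Gamma_M$ in every $\mathsf P\in\mathcal U$.*

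An uncertainty set built around the source can thus have total variation diameter one without making the robust policy very conservative.

#### 4.2.2 The Cramér–Rao bound along a trajectory

For a distribution $\nu$ and a function $f$ on $\mathcal B$, define
$$\mathrm{CRB}_M(\nu,f)=\min_{\deg q\le M}\mathbb E_\nu(f-q)^2 .$$
When $\nu$ has full support, this is $n$ times the constrained CRB of Marzetta (1993) for estimating $\mathbb E_\nu f$ with the moments up to order $M$ known. For $M=0$ it is the variance.

**Theorem 3.** *Let $\mathsf P\in\mathcal U$, and let $(s_t,a_t)$ be the trajectory of a deterministic optimal policy from any initial state. Then*
$$\mathbb E\sum_{t\ge0}\gamma^t\,\mathrm{CRB}_M\big(\mathsf P^{s_t,a_t},V^*_{\mathsf P}(s_t+\cdot)\big)\le C\Gamma_M^2 .$$

For $M\ge2$, a single term can be of order $H^2$. The whole sum exceeds that order by at most a polylogarithmic factor.

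### 4.3 Effectiveness of Transfer with the Moment IBE

We next bound the training and evaluation errors.

**Theorem 4.** *Let $\mathsf P,\mathsf Q\in\mathcal U$ satisfy $\mathrm{hel}(\mathsf P^{s,a},\mathsf Q^{s,a})\le\eta$ for all $s,a$. Let $\pi$ be a deterministic optimal policy for $\mathsf Q$. Then*
$$\|V^*_{\mathsf Q}-V^*_{\mathsf P}\|_\infty+\|V^\pi_{\mathsf P}-V^*_{\mathsf P}\|_\infty\le C\Gamma_M\big(\eta\sqrt H+\eta^2H\big).$$

**Corollary 5.** *If $n\ge H\iota$, return a deterministic optimal policy for the Moment IBE. Otherwise return $\pi_{\rm rob}$. With probability at least $1-\delta$, the gap is at most*
$$C\,\Gamma_M\min\big\{1,\sqrt{H\iota/n}\big\}.$$
*For $n\ge1$ and $\delta=1/(nH)$, the same bound holds for the expected gap.*

## 5 Hard Environments

In place of simulations, we test these guarantees on three explicit environments.

Put $m=M+2$. Let $\mu_{\rm e}$ and $\mu_{\rm o}$ be the laws of $\mathrm{Bin}(2m,1/2)-m$ conditioned on being even and odd, respectively. The finite-difference identity
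$$\sum_j(-1)^j\binom{2m}{m+j}q(j)=0\qquad(\deg q<2m)$$
shows that they have the same moments up to order $2m-1$. In particular, both have mean $0$ and variance $m/2$. A superscript $+$ denotes translation by $2$.

These laws govern the first coordinate $x$. Any other coordinates take independent uniform $\pm1$ steps. A state is called even or odd according to $x$, and $|x|$ denotes distance to $0$ on the cycle.

There are two actions, $0$ and $1$, and the source uses $\mu_{\rm e}$ in every row. At an even state, the target uses a mixture $(1-p_{s,a})\nu_{\rm stay}+p_{s,a}\nu_{\rm leak}$ with an unknown small $p_{s,a}$. At an odd state it uses $\nu_{\rm odd}$, which keeps the state odd.

| Case | $\nu_{\rm stay}$ | $\nu_{\rm leak}$ | $\nu_{\rm odd}$ | Reward | Lost by leaking |
|---|---|---|---|---|---|
| $M=0$ | $\mu_{\rm e}^+$ | $\mu_{\rm o}^+$ | $\mu_{\rm e}$ | $\lvert x\rvert$ | the drift |
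| $M=1$ | $\mu_{\rm e}$ | $\mu_{\rm o}$ | $\delta_0$ | $\lvert x\rvert$ | the variance |
| $M\ge2$ | $\mu_{\rm e}$ | $\mu_{\rm o}$ | $\mu_{\rm e}$ | $\mathbf 1\{x\text{ even}\}$ | a unit reward |

Assumption 1, with $\sigma=1$, and the constraint (1) hold in each case.

**Theorem 6.** *Fix $d\ge1$, $M\ge0$ and $b\ge M+4$. There are $c,H_0>0$ such that the following holds for $H\ge H_0$, even $K\ge8bH$, and all $n\ge0$. For every learner, some target of the above form has*
$$\mathbb E[\mathrm{gap}]\ge c\,H^{2-\min(M,2)/2}\min\big\{1,\sqrt{H/n}\big\}.$$

Corollary 5 and Theorem 6 give the table in Section 1. They also show that the first $H$ samples per pair do not change the minimax gap beyond logarithms. The step bound must grow with $M$, since sufficiently many moments determine a distribution on $\mathcal B$.

**Remark 1 (The source-optimal policy can fail).** Let $M\ge2$ and $0<\beta\le1$, and use the parity reward. Action $0$ moves by $\mu_{\rm e}$. Action $1$ has an extra cost $\beta H/4$. It moves by $(1-\beta)\mu_{\rm e}+\beta\mu_{\rm o}$ under $\mathsf Q$, and by $\mu_{\rm e}$ under $\mathsf P$.

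Under $\mathsf Q$, action $1$ is optimal at odd states, where it yields $(\gamma-\frac14)\beta H/(1-\gamma+\gamma\beta)>0$. Under $\mathsf P$, this policy pays the cost forever and loses $\beta H^2/4$. Here $\eta^2\le2\beta$, so the second term in Theorem 4 is needed. Taking $\beta=1$ and $\mathsf Q$ as the source, the source-optimal policy loses $H^2/4$, while $\pi_{\rm rob}$ loses at most $H\operatorname{polylog}H$.

**Remark 2 (Some homogeneity is necessary).** For any $M$, use the first row of the table, with a source that moves by $\mu_{\rm e}^+$ at even states and by $\mu_{\rm e}$ at odd states. Then (1) holds, and the proof of Theorem 6 gives the $M=0$ lower bound. If the source drift may vary arbitrarily, shared moments need not improve the rate.

## 6 Conclusion and Future Work

In grid environments with homogeneous source drift and covariance, the mean and the covariance each save a factor of the horizon in target samples. Higher moments save nothing further in the worst case, up to logarithms. The Moment IBE attains the optimal rate when $n$ exceeds about $H$, and robust planning over the constraint set attains it below that level.

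We have treated exact moments, periodic boundaries and non-robust target performance. We have not optimized the logarithms or the dependence on $d$ and $b$. Natural next cases are approximate moments, slowly varying drifts, degenerate noise, and an additional uncertainty radius around the target.

## References

Agarwal, A., Kakade, S., and Yang, L. F. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.

Anonymous. Robust policy adaptation in Markov decision processes under environmental shift. Manuscript, n.d.

Awad, A. S., Ahmed, S., Wang, Y., and Atia, G. K. Robust transfer learning with side information. arXiv:2603.07921, 2026.

Azar, M. G., Munos, R., and Kappen, H. J. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

Braverman, A., Gurvich, I., and Huang, J. On the Taylor expansion of value functions. *Operations Research*, 68, 2020.

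Iyengar, G. N. Robust dynamic programming. *Mathematics of Operations Research*, 30, 2005.

Krylov, N. V. On Shige Peng's central limit theorem. arXiv:1806.11238, 2018.

Marzetta, T. L. A simple derivation of the constrained multiple parameter Cramér–Rao bound. *IEEE Transactions on Signal Processing*, 41, 1993.

Song, Y. A Berry–Esseen bound of order $(1+\log n)/\sqrt n$ for Peng's central limit theorem. arXiv:2610.15419, 2026.

Wang, Z., Zhou, D., Lui, J. C. S., and Sun, W. Model-based RL as a minimalist approach to horizon-free and second-order bounds. Preprint, 2024.

Yang, I. A dynamic game approach to distributionally robust safety specifications for stochastic systems. *Automatica*, 94, 2018.

Zhang, A. B. Z., and Gurvich, I. A low-rank approximation for MDPs via moment coupling. arXiv:2009.08966, 2020.

Zurek, M., and Chen, Y. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

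## A Notation

| Symbol | Meaning |
|---|---|
| $\mathcal B$ | Possible increments |
| $\mathcal U_a$ | Increment laws with the source's moments up to order $\min(M,2)$ |
| $\overline V,\underline V$ | Optimistic and robust optimal values over $\mathcal U$ |
| $\langle p,f\rangle$ | $\sum_{z\in\mathbb Z^d}p(z)f(z)$ |
| $f*p$ | $x\mapsto\sum_z f(x-z)p(z)$, for a measure $p$ on $\mathbb Z^d$ |

## B Proofs

### B.1 Proof of Lemma 1

Fix a row, with true law $\nu$, empirical law $\nu_n$ and estimate $\hat\nu$. Since $\nu$ is feasible, $\mathrm{KL}(\nu_n\|\hat\nu)\le\mathrm{KL}(\nu_n\|\nu)$. The inequality $\mathrm{hel}^2\le\mathrm{KL}$ and the triangle inequality give $\mathrm{hel}^2(\hat\nu,\nu)\le4\,\mathrm{KL}(\nu_n\|\nu)$.

This divergence is at most the sum over $\xi$ of the binary divergences $\mathrm{kl}(\nu_n(\xi),\nu(\xi))$. By Chernoff's bound, each of them exceeds $u$ with probability at most $2e^{-nu}$. A union bound over $\xi,s,a$ completes the proof. ∎

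### B.2 Proof of Theorem 2

The sets $\mathcal U_a$ do not depend on the state. Both Bellman operators therefore map $\Lambda$-Lipschitz functions to $(1+\gamma\Lambda)$-Lipschitz functions, so $\overline V$ and $\underline V$ are $H$-Lipschitz. By monotonicity,
$$\underline V\le V_{\mathsf P}^{\pi_{\rm rob}}\le V^*_{\mathsf P}\le\overline V\qquad(\mathsf P\in\mathcal U).\tag{2}$$
It remains to bound $\overline V-\underline V$. We work on $\mathbb Z^d$.

Choose $\underline{\mathsf P}\in\mathcal U$ attaining every inner minimum in the equation for $\underline V$. Then
$$\underline V(s)\ge r(s,a)+\gamma\underline{\mathsf P}^{s,a}\underline V\quad\text{for all }s,a.\tag{3}$$
Let $(Y_t,a_t)$ be the chain from $y_0$ that uses the maximizing actions $a_t$ and increment laws $\nu_t\in\mathcal U_{a_t}$ for $\overline V$. Let $(\mathcal F_t)$ be its filtration. Its expected discounted reward is $\overline V(y_0)$.

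Call an adapted sequence $(p_t)$ of probability measures on $\mathbb Z^d$ a *shadow* if
$$\mathbb E[p_{t+1}\mid\mathcal F_t]=q_t,$$
where $q_t$ is the image of $p_t$ after one step of $\underline{\mathsf P}$ with action $a_t$. Put $D_t=\mathbb E\langle p_t,|\cdot-Y_t|\rangle$. Integrating (3) against $p_t$ and iterating gives
$$\langle p_0,\underline V\rangle\ge\mathbb E\sum_t\gamma^t\langle p_t,r(\cdot,a_t)\rangle.$$
The Lipschitz bounds on $r$ and $\underline V$ then yield
$$\overline V(y_0)-\underline V(y_0)\le HD_0+\sum_t\gamma^tD_t.\tag{4}$$

Consider first $p_0=\delta_{y_0}$ and $p_{t+1}=q_t$. This is the conditional law of a chain $X_t$ that copies the actions $a_t$ and moves by $\underline{\mathsf P}$ with fresh randomness. We always have $D_t\le Ct$. If $M\ge1$, then $X_t-Y_t$ is a martingale with bounded increments, so $D_t\le C\sqrt t$. This proves the cases $M=0$ and $M=1$.

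For $M\ge2$, apply the next lemma with $T=\lceil H^2\rceil$ in (4), and note that $\sum_{t>T}\gamma^tt\le C$.

**Lemma 7.** *Let $M\ge2$, $T\ge3$ and $\lambda=\log T$. There is a shadow with $D_t\le C\lambda^{(d+5)/2}$ for $t\le T$, and $D_t\le C(\lambda^{(d+5)/2}+t)$ for all $t$.*

*Proof.* We keep $p_t$ close to a heavy-tailed profile centered at $Y_t$. The error made in each step has vanishing moments up to order two, so it decays quickly enough for the tail of the profile to absorb it.

**Step 1: the profile.** Put $\alpha=1+1/\lambda\in(1,2)$. For $R\ge1$, define on $\mathbb R^d$
$$\Phi_R(z)=R^\alpha(R+|z|)^{-d-\alpha}.$$
For $R'\ge R$ we have
$$\Phi_R(z+u)\le(1+|u|/R)^{d+\alpha}\Phi_R(z),\qquad\Phi_{R'}\le(R'/R)^\alpha\Phi_R,\qquad\Phi_R*\Phi_{R'}\le C\Phi_{R'}.\tag{5}$$
The first two bounds are immediate. For the third, consider $\int\Phi_R(z)\Phi_{R'}(x-z)\,dz$. If $|x|\le R'$ or $|x-z|\ge|x|/2$, the second factor is at most $C\Phi_{R'}(x)$. Otherwise $|z|\ge|x|/2\ge R'/2$, and the first factor is at most $C\Phi_{R'}(x)$. The remaining factor has bounded integral. By the first bound in (5), lattice sums of these functions are comparable to their integrals.

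We will choose a large constant $h\ge1$, and then $W\ge\sqrt h$. Constants written $c_h,C_h$ may depend on $h$. Plain constants do not, and no constant depends on $W$ or $T$.

Let $\rho_y$ be the probability measure on $\mathbb Z^d$ proportional to $\Phi_W(\cdot-y)$, and let $g$ be the density of $N(0,hI)$. Then $g*\rho_y\asymp\Phi_W(\cdot-y)$. The upper bound follows from $g\le C\Phi_{\sqrt h}$ and (5). The lower bound follows by summing over lattice points within distance $\sqrt{dh}$.

Start from $p_0=\rho_{y_0}$. The invariant we maintain is
$$|g*(p_t-\rho_{Y_t})|\le\tfrac12\,g*\rho_{Y_t}\quad\text{on }\mathbb R^d.\tag{$I_t$}$$
For $R\ge\sqrt h$ we have $\Phi_R\le C\,\Phi_R*g$. Hence $(I_t)$ implies
$$g*p_t\asymp\Phi_W(\cdot-Y_t),\qquad\Phi_R*(p_t+\rho_{Y_t})\le C\Phi_{\max(R,W)}(\cdot-Y_t).\tag{6}$$
By Jensen's inequality, it also implies
$$\langle p_t,|\cdot-Y_t|\rangle\le C\int|z|\Phi_W(z)\,dz\le CW\lambda.\tag{7}$$

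**Step 2: the update.** Assume $(I_t)$. We first show that there is a radius $R_h$ such that
$$q_t(\mathrm{Ball}(x,R_h))\ge c_h\Phi_W(x-Y_t)\quad\text{for every }x.\tag{8}$$
For any small constant $\epsilon$, we have $g\le\epsilon\Phi_{\sqrt h}$ outside a ball whose radius depends only on $\epsilon,h,d$. By (6), points farther than this radius from $x$ contribute at most half of $g*p_t(x)$. The closer points therefore carry $p_t$-mass at least $c_h\Phi_W(x-Y_t)$. One step moves mass by at most $b\sqrt d$, which proves (8).

Tile $\mathbb R^d$ by half-open cubes of side $L=CR_h$, and require $W\ge L$. On a cube $B$, a polynomial $f$ of degree at most two has gradient at most $C\|f\|_B/L$, where $\|f\|_B=\sup_B|f|$. If the constant in $L$ is large enough, then $|f|\ge\|f\|_B/2$ on some ball of radius $R_h$ inside $B$. Let $\phi_B$ be the value of $\Phi_W(\cdot-Y_t)$ at the center of $B$. By (8),
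$$\sum_{z\in B}q_t(z)f(z)^2\ge c_h\phi_B\|f\|_B^2.\tag{9}$$

Put $J_t=\rho_{Y_{t+1}}-\mathbb E[\rho_{Y_{t+1}}\mid\mathcal F_t]$. It has total mass zero, and (5) gives $|J_t|\le(C/W)\rho_{Y_t}$. By (9), on each cube there is a unique polynomial $\psi$ of degree at most two such that
$$\sum_{z\in B}q_t(z)\psi(z)f(z)=\sum_{z\in B}J_t(z)f(z)\quad\text{whenever }\deg f\le2.$$
Taking $f=\psi$ gives $\|\psi\|_B\le C_h/W$. Require $W\ge C_h$, and define
$$p_{t+1}=q_t(1+\psi).\tag{10}$$
This measure is nonnegative, and taking $f=1$ shows that it has mass one. The map $J_t\mapsto\psi$ is linear and $\mathcal F_t$-measurable, so $\mathbb E[p_{t+1}\mid\mathcal F_t]=q_t$.

The defect $e_t=q_t\psi-J_t$ annihilates polynomials of degree at most two on every cube. Moreover,
$$|e_t|\le\frac{C_h}{W}(q_t+\rho_{Y_t}),\qquad p_{t+1}-\rho_{Y_{t+1}}=q_t-\rho_{Y_t}*\nu_t+e_t.\tag{11}$$

**Step 3: the invariant persists.** Let $\tau$ be the first time $t$ at which, for some $j<t$,
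$$\Big|Y_t-Y_j-\sum_{i=j}^{t-1}m_{a_i}\Big|>C_0\sqrt{(t-j)\lambda}.$$
For a large constant $C_0$, Azuma's inequality and a union bound give $\Pr(\tau\le T)\le1/T$. Use (10) while $t<\min(\tau,T)$, and use $p_{t+1}=q_t$ afterwards.

We prove by induction that $(I_t)$ holds whenever $t\le T$ and $t<\tau$. This also shows that the construction is well defined. The argument is pathwise. Fix such a $t$ and a point $x\in\mathbb R^d$, and assume $(I_j)$ for all $j<t$.

For $j\le t$, let $f_j$ be the Gaussian density with
$$\text{mean }\ x_j=x-\sum_{i=j}^{t-1}m_{a_i},\qquad\text{covariance }\ hI+\sum_{i=j}^{t-1}\Sigma_{a_i}.$$
Then $f_t=g(x-\cdot)$, and $f_j(z)=\mathbb Ef_{j+1}(z+\zeta)$ for $\zeta\sim N(m_{a_j},\Sigma_{a_j})$.

Fix $j<t$ and put $\ell=h+t-j$. By Assumption 1(ii), the covariance of $f_{j+1}$ lies between $c\ell I$ and $C\ell I$. Therefore
$$|\nabla^3f_{j+1}(z)|\le Ck_j(z),\qquad k_j(z):=\ell^{-3/2}\Phi_{\sqrt\ell}(z-x_j).$$
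Every $\nu\in\mathcal U_{a_j}$ has the same first two moments as $\zeta$. Taylor's theorem and the first bound in (5) give
$$|\mathbb E_{\xi\sim\nu}f_{j+1}(z+\xi)-f_j(z)|\le Ck_j(z).\tag{12}$$
On each cube, subtract from $f_{j+1}$ its quadratic Taylor polynomial at the center. Using (11) and $\langle q_j,k_j\rangle\le C\langle p_j,k_j\rangle$, we get
$$|\langle e_j,f_{j+1}\rangle|\le\frac{C_h}{W}\langle p_j+\rho_{Y_j},k_j\rangle.$$
Require $W$ to exceed this $C_h$ as well. With $R=\max(\sqrt\ell,W)$, equations (6), (11) and (12) now yield
$$\big|\langle p_{j+1}-\rho_{Y_{j+1}},f_{j+1}\rangle-\langle p_j-\rho_{Y_j},f_j\rangle\big|\le C\ell^{-3/2}\Phi_R(x_j-Y_j).\tag{13}$$

Since $t<\tau$, the points $x_j-Y_j$ and $x-Y_t$ differ by at most $C_0\sqrt{\ell\lambda}$. We use (5) to bound the ratio $\Phi_R(x_j-Y_j)/\Phi_W(x-Y_t)$. If $\ell\lambda\le W^2$, the ratio is at most $C$. Otherwise $R\le\sqrt{\ell\lambda}$, and the ratio is at most
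$$C\Big(\frac{\sqrt{\ell\lambda}}R\Big)^{d}\Big(\frac{\sqrt{\ell\lambda}}W\Big)^{\alpha}\le C\lambda^{(d+1)/2}\frac{\sqrt\ell}W.$$
The last step uses $\sqrt{\ell\lambda}/W\le2T$ and $(2T)^{1/\lambda}\le2e$.

Sum (13) over $j<t$. Since $p_0=\rho_{Y_0}$,
$$\frac{|g*(p_t-\rho_{Y_t})(x)|}{\Phi_W(x-Y_t)}\le C\sum_{\ell=h+1}^{h+T}\Big(\ell^{-3/2}+\frac{\lambda^{(d+1)/2}}{W\ell}\Big)\le C\Big(h^{-1/2}+\frac{\lambda^{(d+3)/2}}W\Big).$$
The constant here does not depend on $h$. Choose $h$ large. Then take $W=C_*\lambda^{(d+3)/2}$, with $C_*$ large enough to meet the earlier requirements and to make the second term small. This proves $(I_t)$.

**Step 4: the distance.** For $t\le T$ with $t<\tau$, the bound (7) applies. If $\tau\le T$, then $p_\tau\le2q_{\tau-1}$, so the same bound holds at time $\tau$ with a larger constant. Each step after $\min(\tau,T)$ adds at most $2b\sqrt d$. Hence $D_t\le C(W\lambda+t)$ for all $t$. For $t\le T$,
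$$D_t\le CW\lambda+CT\Pr(\tau\le T)\le CW\lambda.\qquad∎$$

### B.3 Proofs of Theorems 3 and 4

We first show that a function is nearly affine under $\nu$ if its discrete gradients have small variance under $\nu$. No lower bound on the transition probabilities is needed.

**Lemma 8.** *Let $\nu$ be a distribution on $\mathcal B$, and let $f:\mathbb Z^d\to\mathbb R$ be $\Lambda$-Lipschitz. There is an affine function $\chi$ with $\max_{\mathcal B}|f-\chi|\le C\Lambda$ and*
$$\mathbb E_\nu(f-\chi)^2\le C\sum_{z\in\mathbb Z^d,\ |z|\le C}\mathrm{Var}_{\xi\sim\nu}\big(f(\xi+z)-f(\xi)\big).$$

*Proof.* Scan $\mathcal B$ in order of nonincreasing mass, and keep each point that is outside the affine hull of those already kept. This produces an affine basis $\xi_0,\dots,\xi_d$ with $\nu(\xi_0)\ge1/|\mathcal B|$. Let $\chi$ interpolate $f$ on this basis, and put $F=f-\chi$. There are only finitely many possible bases, so $\max_{\mathcal B}|F|\le C\Lambda$.

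For $w\in\mathcal B$, define
$$\omega_z(w)=[f(w+z)-f(w)]-[f(\xi_0+z)-f(\xi_0)].$$
The increment of $F$ from $\xi_0+z$ to $w+z$ equals $F(w)+\omega_z(w)$.

Fix $\xi\in\mathcal B$. By the choice of basis, there is an integer relation
$$N(\xi-\xi_0)=\sum_{i\in I}N_i(\xi_i-\xi_0),\qquad1\le N\le C,\quad|N_i|\le C,$$
in which $\nu(\xi_i)\ge\nu(\xi)$ for all $i\in I$. This relation describes a closed lattice path of bounded length starting at $\xi_0$. The increments of $F$ along the path sum to zero, and $F(\xi_i)=0$. Thus $NF(\xi)$ is a sum of at most $C$ terms $\pm\omega_z(w)$, each with $|z|\le C$ and $\nu(w)\ge\nu(\xi)$.

For each such term, the pairwise formula for the variance gives
$$\nu(\xi)\,\omega_z(w)^2\le|\mathcal B|\,\nu(w)\nu(\xi_0)\,\omega_z(w)^2\le|\mathcal B|\,\mathrm{Var}_\nu\big(f(\cdot+z)-f\big).$$
Apply Cauchy–Schwarz and sum over $\xi$. ∎

*Proof of Theorem 4.* Let $\Gamma=C\Gamma_M$ dominate both $H$ and $\|\overline V-\underline V\|_\infty$. Write $V=V^*_{\mathsf Q}$, and let $P,Q$ be the transition operators of $\pi$ under $\mathsf P,\mathsf Q$. For the $P$-chain $(s_t)$ started at $s_0$, write
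$$[\![f]\!]=\mathbb E\sum_t\gamma^tf(s_t),\qquad E=[\![\,|(P-Q)V|\,]\!].$$
For every $f$ we have $[\![f-\gamma Pf]\!]=f(s_0)$. Since $V-\gamma PV=r(\cdot,\pi(\cdot))+\gamma(Q-P)V$, it follows that
$$|V(s_0)-V^\pi_{\mathsf P}(s_0)|\le E.\tag{14}$$

**Total variance.** Put $\mathrm{Var}f=Pf^2-(Pf)^2$. Then
$$\gamma^2\,\mathrm{Var}f\le(\gamma Pf^2-f^2)+2\|f\|_\infty|f-\gamma Pf|.$$
The first term on the right has discounted sum $-f(s_0)^2\le0$. As $\gamma\ge1/2$,
$$[\![\mathrm{Var}f]\!]\le8\|f\|_\infty[\![\,|f-\gamma Pf|\,]\!].\tag{15}$$

**Translates of the envelope.** For $z\in\mathbb Z^d$, define
$$G_z(s)=\overline V(s+z)-r(s+z,\pi(s))-\gamma\sum_\xi\mathsf P^{s,\pi(s)}(\xi)\,\overline V(s+z+\xi).$$
The law $\mathsf P^{s,\pi(s)}$ is admissible at every state, including $s+z$. Hence $G_z\ge0$. By (2), (14) and the Lipschitz bounds,
$$[\![G_0]\!]=\overline V(s_0)-V_{\mathsf P}^\pi(s_0)\le\Gamma+E,\qquad[\![G_z]\!]\le\Gamma+E+2H|z|.$$
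The discrete gradient $w_z=\overline V(\cdot+z)-\overline V$ is bounded by $H|z|$ and satisfies
$$(w_z-\gamma Pw_z)(s)=G_z(s)-G_0(s)+r(s+z,\pi(s))-r(s,\pi(s)).$$
For $|z|\le C$, inequality (15) therefore gives
$$[\![\mathrm{Var}\,w_z]\!]\le CH(\Gamma+E).\tag{16}$$

**The remainder.** By (2), the function $u=\overline V-V$ takes values in $[0,\Gamma]$. It satisfies $u-\gamma Pu=G_0+\gamma(P-Q)V$. By (15),
$$[\![\mathrm{Var}\,u]\!]\le8\Gamma(\Gamma+2E).\tag{17}$$

**Removing the known moments.** If $M\ge1$, let $\chi_s$ be the affine function that Lemma 8 gives for $\overline V(s+\cdot)$ and $\mathsf P^{s,\pi(s)}$. If $M=0$, let $\chi_s$ be the constant $\overline V(s)$. Define
$$\varphi_s(\xi)=\big[\overline V(s+\xi)-\chi_s(\xi)\big]-\big[u(s+\xi)-Pu(s)\big],\qquad v(s)=\sum_\xi\mathsf P^{s,\pi(s)}(\xi)\varphi_s(\xi)^2.$$
Then $\varphi_s$ differs from $V(s+\cdot)$ by a polynomial of degree at most $\min(M,1)$, and $|\varphi_s|\le C\Gamma$ on $\mathcal B$. Moreover,
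$$[\![v]\!]\le C\Gamma(\Gamma+E).\tag{18}$$
For $M\ge1$, this follows from Lemma 8, (16) and (17). For $M=0$, the first bracket in $\varphi_s$ is $O(H)$ and contributes at most $CH^3\le C\Gamma^2$, while (17) handles the second.

For distributions $\mu,\nu$, the identity $\mu-\nu=2\sqrt\nu(\sqrt\mu-\sqrt\nu)+(\sqrt\mu-\sqrt\nu)^2$ gives
$$|\mathbb E_\mu\varphi-\mathbb E_\nu\varphi|\le2\,\mathrm{hel}(\mu,\nu)\sqrt{\mathbb E_\nu\varphi^2}+\mathrm{hel}^2(\mu,\nu)\|\varphi\|_\infty.$$
The rows of $\mathsf P$ and $\mathsf Q$ agree on the polynomial that was removed. Hence $|(P-Q)V|\le2\eta\sqrt v+C\eta^2\Gamma$. By Cauchy–Schwarz and (18),
$$E\le C\eta\sqrt{H\Gamma(\Gamma+E)}+C\eta^2H\Gamma\le\frac E2+C\Gamma\big(\eta\sqrt H+\eta^2H\big).$$
Thus $E\le\bar E:=C\Gamma(\eta\sqrt H+\eta^2H)$ for every $s_0$.

By (14), $V^*_{\mathsf Q}\le V^\pi_{\mathsf P}+\bar E\le V^*_{\mathsf P}+\bar E$. Exchanging $\mathsf P$ and $\mathsf Q$ gives $V^*_{\mathsf P}\le V^*_{\mathsf Q}+\bar E$. The training error is therefore at most $\bar E$, and the evaluation error is at most $2\bar E$. ∎

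*Proof of Theorem 3.* Take $\mathsf Q=\mathsf P$, so that $E=0$. The CRB at $s$ is at most $v(s)$, and (18) gives the claim. ∎

### B.4 Proof of Corollary 5

If $n<H\iota$, apply Theorem 2. Otherwise apply Lemma 1 and Theorem 4, noting that $H\iota/n\le\sqrt{H\iota/n}$.

On the failure event of Lemma 1, Theorem 4 with $\eta=\sqrt2$ still bounds the gap by $C\Gamma_MH$. For $\delta=1/(nH)$, this event contributes at most $C\Gamma_M/n$ to the expectation. ∎

### B.5 Proof of Theorem 6

Put $p=1/(4H)$ and $\kappa=\min\{p,\frac12\sqrt{p/n}\}$, so that $H\kappa=\frac14\min\{1,\sqrt{H/n}\}$. Draw independent uniform bits $\theta_s$, one for each even state. Set $p_{s,a}=p$ if $a=\theta_s$, and $p_{s,a}=p+\kappa$ otherwise.

**The learner often chooses the wrong action.** Flipping $\theta_s$ changes two rows. The divergence between the two resulting laws of the data is at most $2n\kappa^2/(p(1-p))\le2/3$. By Pinsker's inequality, their total variation distance is below $3/5$. Every learner therefore satisfies
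$$\mathbb E\,\pi(1-\theta_s\mid s)\ge1/5.\tag{19}$$

**Leaking is costly.** Let $Z_t$ be the walk from the origin that always uses $\nu_{\rm stay}$. Put $w=H,\sqrt H,1$ in the cases $M=0$, $M=1$, $M\ge2$, respectively. We claim that there is a set $\mathcal G$ of even states, independent of $\theta$, with the following properties:

* $\Pr(Z_t\in\mathcal G)\ge1/2$ for all $t\le cH$.
* At every $s\in\mathcal G$, the expected optimal value after a $\nu_{\rm stay}$ step exceeds that after a $\nu_{\rm leak}$ step by at least $cHw$.

For $M\ge2$, take all even states. The optimal value is $0$ at odd states, and at least $1/(1-\gamma(1-2p))\ge2H/3$ at even states.

For $M\le1$, the first coordinate of $Z_t$ has expected absolute value at least $cw$ when $H/2\le t\le H$. This follows from its drift if $M=0$, and from its second and fourth moments if $M=1$. Rewards are nonnegative, and every row at an even state dominates $(1-2p)\nu_{\rm stay}$. Also, $K\ge8bH$ prevents wrapping during the first $H$ steps from any state with $|x|\le H+b$. At such states, for some $c_1\in(0,1)$,
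$$V^*\ge c_1Hw-H|x|\quad(x\text{ even}),\qquad V^*\le H|x|+CH^{3/2}\mathbf 1\{M=0\}\quad(x\text{ odd}).$$
Let $\mathcal G$ consist of the even states with $|x|\le c_1w/8$. For $H\ge H_0$, these bounds give the second property. The first follows from the step bound if $M=0$, and from Chebyshev's inequality if $M=1$.

**Summing the losses.** At $s\in\mathcal G$, the action $1-\theta_s$ has optimal action value at least $c\kappa Hw$ below $V^*(s)$. For every $\theta$ and every policy, the chain from the origin satisfies
$$\Pr(s_t=s)\ge(1-2p)^t\Pr(Z_t=s).$$
The performance difference identity, whose terms are all nonnegative, gives
$$V^*(0)-V^\pi(0)\ge c\kappa Hw\sum_t\big(\gamma(1-2p)\big)^t\sum_{s\in\mathcal G}\Pr(Z_t=s)\,\pi(1-\theta_s\mid s).$$
The weights on the right depend on neither $\theta$ nor the data. Taking expectations and using (19),
$$\mathbb E\big[V^*(0)-V^\pi(0)\big]\ge c\kappa H^2w\ge cHw\min\big\{1,\sqrt{H/n}\big\}.$$
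Some fixed $\theta$ attains at least this average, and $Hw=H^{2-\min(M,2)/2}$. ∎
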